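\documentclass[prx,onecolumn,amsmath,amssymb,aps,nofootinbib]{revtex4-2}

\usepackage{amsthm,bm,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vth}{{\boldsymbol{\theta}}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gP}{\mathcal{P}}

\begin{document}

\title{Universality of Many-body Projected Ensembles from Equal-Weight Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generative model for quantum data is universal if it can approximate every distribution of quantum states. Tran, Chinzei, Endo, and Oshima proved that the Many-body Projected Ensemble (MPE) is universal for pure states in the 1-Wasserstein distance. Their proof discretizes the target on a net and then builds a circuit with hidden qubits to reproduce the resulting probabilities. We give a shorter, self-contained proof in which no probabilities have to be reproduced. Adapting a greedy argument from the quantization of measures, we cut the target into pieces of equal mass, so that Hadamard gates select a piece with exactly the right probability. A single coupling then bounds the error. For a target supported in a $D$-dimensional subspace, error $\varepsilon$ is reached with $\lceil 2(D-1)\log_2(1/\varepsilon)\rceil+2$ ancilla qubits and no hidden qubits. This count improves on the original bound and is within four qubits of the worst-case optimum.
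\end{abstract}

\maketitle

\section{Introduction}

Many tasks in quantum machine learning call for fresh samples from a distribution of quantum states. Models proposed for this purpose include circuits trained with an optimal transport loss~\cite{tezuka} and quantum diffusion models~\cite{zhang}. The Many-body Projected Ensemble (MPE)~\cite{choi,cotler} offers a particularly direct mechanism: one measures part of a single wave function and keeps the state of the remainder.

Tran, Chinzei, Endo, and Oshima~\cite[Theorem IV.1]{tran} showed that this mechanism can approximate any distribution of pure states. They choose a net, bound its size by a random covering and packing argument based on Ref.~\cite{akibue}, and weight each net point by the mass of its Voronoi cell. An Instantaneous Quantum Polynomial (IQP) circuit with hidden qubits~\cite{kurkin} reproduces the weights, and controlled unitaries prepare the net points. A second coupling converts the error in the weights into a Wasserstein error. The same authors later proved universality of latent-conditioned circuits for mixed states~\cite{lpqc}, again starting from a net and its Voronoi weights. One can shorten the MPE proof by substituting a general state-preparation routine~\cite{mottonen} for the IQP circuit. This still leaves a net, an estimate of its size, a partition, and a circuit stage that loads the weights.

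In this work, we remove all four by reversing the order of the choices. We first fix the weights to be equal, and then choose the states to fit them. The argument rests on one observation: if a measure has total mass $k$, then some ball occupying a fraction $1/k$ of the state space carries mass at least one. Removing one unit of mass at a time gives the states, the coupling, and the ancilla count together.

The greedy removal of equal masses is a known idea. We take it, along with the summation of the radii, from Chevallier~\cite[Theorems III.2 and III.3]{chevallier}, who works in a Euclidean cube and finds each piece by subdividing the cube (see also Refs.~\cite{merigot,quattrocchi}). We find each piece by averaging over the center of a ball, as in the Elias--Bassalygo argument of coding theory, using the known volume of a ball of pure states~\cite{mukkavilli,akibue}. Realizing a finite ensemble by measuring a label register is also standard~\cite{hjw}. Our contribution is the combination of these ideas into a short proof of MPE universality with a nearly optimal ancilla count. None of these results is assumed; each step is proved below.

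\section{Preliminaries and Problem Formulation}

\subsection{Distances between states and distributions}

We identify a unit vector $\ket{\psi}\in\mathbb{C}^{2^n}$, $n\geq1$, with the pure state $\psi=\ket{\psi}\!\bra{\psi}$. The trace distance and its closed balls of pure states are
\begin{align}
d(\psi,\phi)=\tfrac12\|\psi-\phi\|_1=\sqrt{1-|\braket{\psi|\phi}|^2},
\qquad
B(\psi,r)=\{\phi: d(\psi,\phi)\leq r\}.
\end{align}
A distribution is a Borel probability measure on the pure states, and $\delta_\psi$ is the point mass at $\psi$.

\begin{definition}[1-Wasserstein Distance]
For distributions $P$ and $Q$, we set $W_1(P,Q)=\inf_\pi \mathbb{E}_{(\psi,\phi)\sim\pi}[d(\psi,\phi)]$. The infimum runs over couplings $\pi$, that is, joint distributions with marginals $P$ and $Q$.
\end{definition}

\subsection{Many-body Projected Ensemble (MPE)}

Let $A$ be a register of $n_a$ ancilla qubits, with computational basis labeled $\ket{1},\ldots,\ket{N}$, where $N=2^{n_a}$. Let $M$ be the register of $n$ data qubits. Any joint pure state can be written as
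\begin{align}
\ket{\Phi}=\sum_{k=1}^{N}\sqrt{p_k}\,\ket{k}_A\otimes\ket{\phi_k}_M
\end{align}
with unit vectors $\ket{\phi_k}$. Measuring $A$ in the computational basis leaves $M$ in the state $\phi_k$ with probability $p_k$. The distribution $\sum_k p_k\delta_{\phi_k}$ is the projected ensemble of $\ket{\Phi}$.

\subsection{Problem Formulation}

We seek a parameterized circuit $V(\vth)$ whose output on the all-zero input has a projected ensemble $\gQ_\vth$ with the following property. For every target distribution $\gQ_t$ and every $\varepsilon>0$, some $\vth$ gives $W_1(\gQ_t,\gQ_\vth)\leq\varepsilon$. As in Ref.~\cite{tran}, the circuit may contain unitaries on $M$ controlled by $A$, and the size of $A$ may grow as $\varepsilon$ decreases. We therefore regard $n_a$ as part of the parameter. Proposition~\ref{prop:lower} shows that this growth cannot be avoided.

\section{Main Result: Universality with Equal Weights}\label{sec:main}

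The construction has two steps.
\begin{enumerate}
\item \textbf{Covering the target with equal weights:} We split $\gQ_t$ into $N$ pieces of mass $1/N$, each contained in a ball, so that the average radius is small.
\item \textbf{Generating the centers by an MPE:} Hadamard gates on $A$ select a piece, and a controlled rotation prepares the center of its ball on $M$.
\end{enumerate}
Let $\ket{\bm 0}$ be the all-zero state. For a vector $\ket{u}\perp\ket{\bm0}$ of any length, define the rotation
\begin{align}\label{eq:U}
U(u)=\exp\big(\ket{u}\!\bra{\bm0}-\ket{\bm0}\!\bra{u}\big),
\end{align}
which is unitary because the exponent is anti-Hermitian. With $\vth=(n_a;u_1,\ldots,u_N)$, our circuit is
\begin{align}\label{eq:V}
V(\vth)=\Big(\sum_{k=1}^{N}\ket{k}\!\bra{k}_A\otimes U(u_k)\Big)\big(H^{\otimes n_a}\otimes I_M\big),
\end{align}
and $\gQ_\vth$ is the projected ensemble of $V(\vth)\ket{\bm0}_A\ket{\bm0}_M$. This family depends only on $n$.

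\begin{theorem}[Universality of the MPE]\label{thm:main}
For every distribution $\gQ_t$ over pure $n$-qubit states and every $\varepsilon>0$, there is a parameter $\vth^*$ such that $W_1(\gQ_t,\gQ_{\vth^*})\leq\varepsilon$. If $\varepsilon\leq1$ and $\gQ_t$ is supported on the states of a subspace $S\subseteq\mathbb{C}^{2^n}$ of dimension $D\geq2$, one can take
\begin{align}\label{eq:na}
n_a=\big\lceil 2(D-1)\log_2(1/\varepsilon)\big\rceil+2 .
\end{align}
\end{theorem}

The choice $S=\mathbb{C}^{2^n}$ is always available. From now on we fix $S$ and write $s=2(D-1)\geq2$.

\begin{proof}
We may assume $\varepsilon\leq1$. Equation~(\ref{eq:na}) gives $N=2^{n_a}\geq4\varepsilon^{-s}$. By Lemma~\ref{lem:cover} below, some ensemble $\frac1N\sum_k\delta_{\psi_k}$ lies within $(4/N)^{1/s}\leq\varepsilon$ of $\gQ_t$. By Lemma~\ref{lem:circuit}, this ensemble equals $\gQ_{\vth^*}$ for some $\vth^*$.
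\end{proof}

\subsection{Equal-Weight Covering of the Target Distribution}

\begin{lemma}[Equal-Weight Approximation]\label{lem:cover}
For every integer $N\geq1$, there are states $\psi_1,\ldots,\psi_N$ in $S$, not necessarily distinct, such that
\begin{align}
W_1\Big(\gQ_t,\ \frac1N\sum_{k=1}^N\delta_{\psi_k}\Big)\leq\Big(\frac4N\Big)^{1/s}.
\end{align}
\end{lemma}

\begin{proof}
Let $\mu$ be the Haar distribution on the states of $S$. It is the law of $g/\|g\|$, where $g$ has independent standard complex Gaussian coordinates $g_1,\ldots,g_D$ in one, and hence every, orthonormal basis of $S$.
\begin{enumerate}
\item \textbf{Volume of a ball:} Fix a state $\psi$ in $S$ and $0<r\leq1$, and take $\ket{\psi}$ as the first basis vector. Then $d(\psi,g/\|g\|)^2=T/(|g_1|^2+T)$, where $T=\sum_{i=2}^{D}|g_i|^2$. The $|g_i|^2$ are independent exponential variables of mean one, so $\mathbb{E}\,e^{-t|g_i|^2}=1/(1+t)$ for $t\geq0$. Hence
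\begin{align}\label{eq:ball}
\mu\big(B(\psi,r)\big)=\Pr\big[\,|g_1|^2\geq(r^{-2}-1)T\,\big]=\mathbb{E}\,e^{-(r^{-2}-1)T}=r^{s}.
\end{align}

\item \textbf{Removing one unit of mass at a time:} Start from $\nu_N=N\gQ_t$. For $k=N,N-1,\ldots,1$, suppose that $\nu_k$ is a nonnegative measure of total mass $k$ on the states of $S$, and put $r_k=k^{-1/s}$. By the symmetry of $d$, Fubini's theorem, and Eq.~(\ref{eq:ball}),
\begin{align}
\int\nu_k\big(B(\phi,r_k)\big)\,\mathrm{d}\mu(\phi)
=\int\mu\big(B(\psi,r_k)\big)\,\mathrm{d}\nu_k(\psi)=k\,r_k^{s}=1 .
\end{align}
Thus some ball $B_k=B(\psi_k,r_k)$ with center in $S$ has $\nu_k(B_k)\geq1$. Let $\sigma_k$ be the restriction of $\nu_k$ to $B_k$, divided by $\nu_k(B_k)$. It is a probability measure on $B_k$ with $\sigma_k\leq\nu_k$. Therefore $\nu_{k-1}=\nu_k-\sigma_k$ is nonnegative and has mass $k-1$, and the process continues.

\item \textbf{Coupling:} Since $\nu_0=0$, we have $\gQ_t=\frac1N\sum_k\sigma_k$. Hence $\frac1N\sum_k\sigma_k\times\delta_{\psi_k}$ is a coupling of $\gQ_t$ and $\frac1N\sum_k\delta_{\psi_k}$. Its expected distance is at most
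\begin{align}
\frac1N\sum_{k=1}^N k^{-1/s}\leq\frac1N\int_0^N x^{-1/s}\,\mathrm{d}x=\frac{N^{-1/s}}{1-1/s}\leq\Big(\frac4N\Big)^{1/s}.
\end{align}
\end{enumerate}
The last inequality is $4^{-t}\leq1-t$ at $t=1/s$. It holds on $[0,1/2]$ because $4^{-t}$ is convex and the two sides agree at both endpoints.
\end{proof}

\subsection{Generating the Centers by an MPE}

\begin{lemma}[Exact Realization]\label{lem:circuit}
Let $N=2^{n_a}$. For any pure $n$-qubit states $\psi_1,\ldots,\psi_N$, there is a parameter $\vth=(n_a;u_1,\ldots,u_N)$ with $\gQ_\vth=\frac1N\sum_k\delta_{\psi_k}$.
\end{lemma}

\begin{proof}
Choose the phase of $\ket{\psi_k}$ so that $\braket{\bm0|\psi_k}\geq0$. Then $\ket{\psi_k}=\cos\alpha_k\ket{\bm0}+\sin\alpha_k\ket{\chi_k}$ for some $\alpha_k\in[0,\pi/2]$ and some unit vector $\ket{\chi_k}\perp\ket{\bm0}$. Set $\ket{u_k}=\alpha_k\ket{\chi_k}$. The exponent in Eq.~(\ref{eq:U}) sends $\ket{\bm0}$ to $\alpha_k\ket{\chi_k}$ and $\ket{\chi_k}$ to $-\alpha_k\ket{\bm0}$, so $U(u_k)\ket{\bm0}=\ket{\psi_k}$. Therefore
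\begin{align}
V(\vth)\ket{\bm0}_A\ket{\bm0}_M=\frac1{\sqrt N}\sum_{k=1}^N\ket{k}_A\otimes\ket{\psi_k}_M ,
\end{align}
which has the stated projected ensemble.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete and uses nothing from the rest of the paper.

\section{Ancilla Requirements}

The construction of Ref.~\cite{tran} measures $\lceil\log_2J\rceil$ ancillas, where $J$ is the size of an $\varepsilon/2$-net, and the bound proved there is $J\leq5D\ln(D)\,(2/\varepsilon)^{s}$. Since $5D\ln D>4$, Eq.~(\ref{eq:na}) improves the resulting guarantee by at least $s$ qubits. That construction also places the data qubits inside a hidden register of at least $\lceil\log_2J\rceil+\lceil\log_2(1/\varepsilon)\rceil$ qubits, or $\lceil\log_2J\rceil+1$ in its exact version. Equation~(\ref{eq:V}) needs no such register.

Both constructions let the controlled unitaries depend on the target. In Ref.~\cite{tran}, they must undo hidden states that vary with the fitted weights. The output states there belong to a net, which may be fixed in advance or adapted to a small support. Appendix~\ref{app:net} shows that our argument accommodates this restriction too.

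No projected ensemble can do much better than Eq.~(\ref{eq:na}) in the worst case.

\begin{proposition}[Lower Bound on the Number of Ancillas]\label{prop:lower}
Let $\mu$ be the Haar distribution on the states of $S$, and let $0<\varepsilon\leq1$. If a projected ensemble $\gP$ with $n_a$ measured qubits satisfies $W_1(\mu,\gP)\leq\varepsilon$, then $n_a\geq s\log_2(1/\varepsilon)-\log_2e$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Because $n_a$ is an integer and $\log_2e<2$, the proposition gives $n_a\geq\lceil s\log_2(1/\varepsilon)\rceil-2$. Equation~(\ref{eq:na}) is thus within four qubits of the worst-case optimum for every $D\geq2$ and $\varepsilon\leq1$, even among ensembles with unequal weights.

\section{Conclusion}

We have proved the universality theorem of Ref.~\cite{tran} from the volume of a ball, a greedy decomposition, and one coupling. The outcome probabilities never need to be adjusted: a uniform superposition on the ancillas suffices for every target, and it costs at most four extra qubits in the worst-case count.

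\textbf{Limitations and Future Work.} Like the original theorem, our result concerns expressivity and gives no guarantee about training. The circuit contains $N$ controlled rotations, with $N$ of order $\varepsilon^{-2(D-1)}$, so it is not efficient for general targets. Proposition~\ref{prop:lower} bounds the number of measurement outcomes, but not the number of gates by a comparable amount. It is natural to ask which structured targets allow the map $k\mapsto\psi_k$ to be implemented by a small circuit.

\appendix
\section{Appendix}

\subsection{Output states from a prescribed net}\label{app:net}

Let $0<\varepsilon\leq1$, and suppose that the balls $B(\phi_j,\varepsilon/2)$, $j=1,\ldots,J$, cover the support of $\gQ_t$. We repeat steps 2 and 3 in the proof of Lemma~\ref{lem:cover} with a different choice of $B_k$. For $k\geq J$, one of the given balls has $\nu_k$-mass at least $k/J\geq1$, and we take it as $B_k$. For $k<J$, we take $B_k=B(\phi_1,1)$, which is the whole state space. The average radius is at most $\varepsilon/2+J/N$, and this is at most $\varepsilon$ when $N\geq2J/\varepsilon$. By Lemma~\ref{lem:circuit}, the circuit in Eq.~(\ref{eq:V}) reaches error $\varepsilon$ with $\lceil\log_2(2J/\varepsilon)\rceil$ ancillas and outputs only net points. Only their multiplicities depend on the target.

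The same ensemble can be generated with the $\lceil\log_2J\rceil$ ancillas of Ref.~\cite{tran} if unequal outcome probabilities are allowed. Let $p_j$ be the fraction of the centers equal to $\phi_j$. Replace the Hadamard layer by a rotation of the form~(\ref{eq:U}) on $A$ that prepares $\sum_j\sqrt{p_j}\ket{j}$, and prepare $\phi_j$ on $M$ controlled on $j$. The proof of Lemma~\ref{lem:circuit} supplies all of these rotations.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the standard volume argument for quantizing a uniform source~\cite{mukkavilli,dai}. First, $\mu(B(\phi,r))\leq r^s$ for every pure state $\phi$ and $0<r\leq1$, even if $\phi$ lies outside $S$. Indeed, write the projection of $\ket{\phi}$ onto $S$ as $c\ket{\phi'}$, with $0\leq c\leq1$ and a unit vector $\ket{\phi'}\in S$. Then $d(\psi,\phi)\geq d(\psi,\phi')$ for all $\psi$ in $S$, and Eq.~(\ref{eq:ball}) applies to $\phi'$.

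The ensemble $\gP$ is supported on $N=2^{n_a}$ states $\phi_1,\ldots,\phi_N$. Any coupling moves $\psi$ by at least $\min_kd(\psi,\phi_k)$, so the union bound gives
\begin{align}
W_1(\mu,\gP)\geq\int_0^1\mu\big\{\psi:\min_kd(\psi,\phi_k)>r\big\}\,\mathrm{d}r
\geq\int_0^{N^{-1/s}}(1-Nr^s)\,\mathrm{d}r=\frac{N^{-1/s}}{1+1/s}\geq(eN)^{-1/s}.
\end{align}
Hence $W_1(\mu,\gP)\leq\varepsilon$ forces $N\geq\varepsilon^{-s}/e$. Taking logarithms proves the proposition.

\end{document}
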